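# Causal Structure Learning Upstream of Selection Bias in the Presence of Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Local causal discovery seeks the direct causes and effects of a target variable. When latent variables and selection bias are both allowed, the best available guarantee is agreement with the partial ancestral graph (PAG) of the sample. That graph has no arrowhead at any ancestor of a selection variable, so it never shows that such a variable causes anything. We show that in typical continuous nonparametric models this is a limitation of conditional independence and not of the data. We ask which dependences can be removed by *some* reweighting of the sample, with the weights unknown. We answer with a polynomial-time graphical criterion that extends d-separation. For every graph with latent and selection variables, the criterion is sound for all parameters and complete on an open dense set of them. It yields local rules that discard adjacencies created by selection and certify direct causes upstream of an unknown selection mechanism. We also prove that if each selection variable acts on one observed variable, a typical selected distribution determines the entire PAG of the *unselected* population. This holds under arbitrary latent confounding, without knowing which variables were selected on, and even when all of them were.

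## 1 Introduction

Many observational studies concern one variable, such as a disease or a gene, and ask what drives it and what it drives. Local causal discovery addresses this question without learning a whole graph (Yin et al., 2008; Wang et al., 2014; Xie et al., 2024). Li et al. (2026a) recently proposed LoCaLS, a local method that allows both latent variables and selection bias. Its benchmark is the PAG returned by the global FCI algorithm (Spirtes et al., 1995; Zhang, 2008).

The PAG records everything that conditional independence (CI) can reveal. Under selection, this leaves two large gaps.

- **No directions upstream of selection.** No ancestor of a selection variable receives an arrowhead. Selection on one downstream variable can erase every arrowhead in the graph.
- **Tails need not be causal.** An edge $X\to Y$ says only that $X$ is an ancestor of $Y$ *or of a selection variable*.

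**Example 1 (A direct effect that is not one).** The running example of Li et al. (2026a, Fig. 2) contains the fragment
$$D\to T\to S,\qquad T\leftarrow L\to Y\leftarrow J,$$
where $L$ is latent, $S$ is a selection variable, and we write $Y$ for their vertex $K$. Their PAG contains $T\to Y$ and $D\to Y$, although neither $T$ nor $D$ causes $Y$.

The sample contains more information. Selection leaves $p(y\mid t,d,j)$ unchanged, and
$$\int p(y\mid t,d,j)\,p(t\mid d)\,dt=p(y\mid j).$$
The population weights $p(t\mid d)$ are not observed. We can still ask whether *any* weights on $t$ make the left side free of $d$. Here some do. If we add an edge $T\to Y$ to the graph, our results show that typically none do.

This suggests the following question.

> ★ *Can the causes and effects of a variable that influences selection be learned from the selected sample alone, with latent confounding and without a parametric model?*

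We give a positive answer for typical continuous models. Our contributions are as follows.

- We characterize exactly which dependences can be removed by an unknown reweighting, in every graph with latent and selection variables (Theorem 1).
- We derive local rules that need no knowledge of the selection mechanism. They discard false neighbors, exclude false causes and certify direct causes (Theorems 2 and 3).
- We show that the PAG of the unselected population is typically identifiable when selection is multiplicative across variables. The same holds for the variables upstream of an arbitrary selection on a known downstream set (Theorem 4).
- We give consistent tests for these constraints (Proposition 2).

## 2 Related Work

Three lines of research are closest to ours.

**Local and global structure learning.** FCI is complete for CI information under latent variables and selection (Richardson and Spirtes, 2002; Zhang, 2008). Local methods aim to reproduce its output near a target (Xie et al., 2024; Li et al., 2026a), and have been extended to cycles (Li et al., 2026b). Y-structures (Mani et al., 2006) remain sound under selection (Versteeg et al., 2022), but they disappear when their center is an ancestor of a selection variable. Theorem 3 covers that case. Its reasoning follows the minimal-dependence logic of Claassen and Heskes (2011).

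**Selection beyond conditional independence.** Borboudakis and Tsamardinos (2015) correct CI tests using the known population law of the selected variables. Zhang et al. (2016) use restricted functional models. Lauritzen (1999) showed that selection produces factorization constraints.

The idea that an independence in the population constrains the sample through unknown weights is due to Evans and Didelez (2015). They used it to identify a discrete distribution when the population model is known. Armen and Evans (2018) computed one such constraint for four binary variables, and proposed characterizing these constraints as a route to structure learning. Carey et al. (2025) characterize interventional equivalence under latent variables and selection, and give sufficient conditions for observational equivalence.

**Reweighting and typicality.** Verma constraints are independences that appear after reweighting by specified functionals of the data (Verma and Pearl, 1990; Tian and Pearl, 2002; Richardson et al., 2023). Our soundness proof uses the factorization behind them. Our completeness proof adapts the parity construction of Evans (2021), turning it into a small smooth perturbation that defeats all weights at once. Guan et al. (2026) reweight non-target variables to find Markov blankets. Faithfulness is generic in discrete models (Meek, 1995), and we follow Boeken et al. (2024) in using topological typicality for nonparametric ones.

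We know of no earlier result that recovers the population PAG from a selected sample alone, without parametric restrictions, or that gives a complete criterion for unknown reweightings.

## 3 Preliminaries

Vertices are written in uppercase and sets in bold. We write $x_{\mathbf K}$ for a value of the variables in $\mathbf K$. Every vertex counts as its own ancestor. All proofs are in Appendix A.

### 3.1 Causal Models with Latent Variables and Selection Bias

Let $\mathcal D$ be a DAG on $\mathbf V=\mathbf O\cup\mathbf L\cup\mathbf S$, the observed, latent and selection variables. Variables in $\mathbf O\cup\mathbf L$ take values in $[0,1]$, and every latent variable has a child. Selection variables are binary and childless, and a unit is sampled when all of them equal 1. They may have latent parents.

Fix $r\in\{1,2,\dots,\infty\}$. A parameter $\theta$ consists of

- a strictly positive $C^r$ conditional density $k_V(x_V\mid x_{\mathrm{Pa}(V)})$ for each $V\in\mathbf O\cup\mathbf L$;
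- a $C^r$ selection probability $k_S(x_{\mathrm{Pa}(S)})\in(0,1)$ for each $S\in\mathbf S$.

With the $C^r$ topology, the parameters form a Baire space $\Theta(\mathcal D)$. The population and sample densities are
$$p(x_{\mathbf O})=\int\prod_{V\in\mathbf O\cup\mathbf L}k_V\,dx_{\mathbf L},\qquad p_{\mathrm{obs}}(x_{\mathbf O})\propto\int\prod_{V\in\mathbf V}k_V\,dx_{\mathbf L}.$$

The *population graph* is $\mathcal D$ with $\mathbf S$ deleted. It induces the *population MAG* (maximal ancestral graph) and the *population PAG* on $\mathbf O$.

For observed $X$ and $Y$, we call $X$ a *direct cause* of $Y$ if some directed path from $X$ to $Y$ has only latent interior vertices. We call them *confounded* if some latent variable has such a path to each.

### 3.2 Blocks and Markov Blankets

**Definition 1 (Block).** Fix a set $\mathbf H\subseteq\mathbf O\cup\mathbf L$ of *hidden* vertices. The *blocks* of $\mathbf U\subseteq\mathbf V$ are the connected components of the graph on $\mathbf U$ that keeps only the edges with a hidden tail. The *scope* of a block $\Delta$ is $\mathrm{sc}(\Delta)=\Delta\cup\mathrm{Pa}(\Delta)$.

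Suppose $\mathbf U$ contains every hidden parent of its members. Then different blocks share no hidden variable, so
$$Q_{\mathbf U}:=\int\prod_{V\in\mathbf U}k_V\,dx_{\mathbf U\cap\mathbf H}=\prod_{\Delta}Q_\Delta,\tag{1}$$
and $Q_\Delta$ depends only on the non-hidden variables in $\mathrm{sc}(\Delta)$. This is the factorization of Tian and Pearl (2002).

Now take $\mathbf H=\mathbf L$ and $\mathbf U=\mathbf V$. The *Markov blanket* $\mathrm{MB}(T)$ consists of the other observed variables that lie in a common scope with $T$. Under faithfulness, these are the variables that depend on $T$ given all the rest.

Let $\mathbf W_{\mathbf S}$ be the set of observed variables in the scopes of blocks that meet $\mathbf S$. If selection has only observed parents, then $\mathbf W_{\mathbf S}=\mathrm{Pa}(\mathbf S)$. By (1),
$$p_{\mathrm{obs}}(x_{\mathbf O})=p(x_{\mathbf O})\,w(x_{\mathbf W_{\mathbf S}})\tag{2}$$
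for a positive continuous function $w$.

### 3.3 Problem Formulation

We are given $p_{\mathrm{obs}}$ and a target $T$. The graph, the selection probabilities and all population margins are unknown. We want conclusions about $T$ that hold in the population graph.

**Remark 1.** CI relations never show that an ancestor $X$ of $\mathbf S$ causes an observed variable. To see this, take the canonical DAG of the sample's MAG (Richardson and Spirtes, 2002), in which $X$ has no parents. Replace each edge $X\to Y$ into an observed $Y$ by $X\to S'\leftarrow L'\to Y$, with new selection and latent vertices. The CI relations are unchanged, and $X$ no longer causes any other observed variable.

## 4 Structure Learning by Reweighting

We answer two questions.

> ★ ***Q1.** Which dependences can be removed by an unknown reweighting?*
>
> ★ ***Q2.** What do the answers reveal about the unselected population?*

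Section 4.1 settles Q1. Sections 4.2 and 4.3 address Q2, and Section 4.4 treats computation and estimation.

### 4.1 A Complete Graphical Criterion

A *query* is a triple $(\mathbf E,\mathbf K,\mathbf W)$ of subsets of $\mathbf O$ with $\mathbf E\subseteq\mathbf K$, $|\mathbf E|\ge2$ and $\mathbf E\not\subseteq\mathbf W$. It asks whether weights that depend only on $\mathbf W$ can remove the interaction among $\mathbf E$ from the margin on $\mathbf K$.

We call the variables in $\mathbf K\setminus\mathbf W$ *protected*, since the weights cannot depend on them. Put
$$\mathbf R=\mathbf W\setminus\mathbf K,\qquad \mathbf H=(\mathbf O\cup\mathbf L)\setminus(\mathbf K\cup\mathbf W).$$

A *reweighting* $\mu$ assigns to each value $y$ of $x_{\mathbf K\cap\mathbf W}$ a nonzero finite measure $\mu_y$ on $[0,1]^{\mathbf R}$. It produces
$$q_\mu(x_{\mathbf K})=\int p_{\mathrm{obs}}(x_{\mathbf K},x_{\mathbf R})\,\mu_{x_{\mathbf K\cap\mathbf W}}(dx_{\mathbf R}).$$
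This covers both weight functions and stratification.

Let $x^{\mathbf F}$ denote $x_{\mathbf K}$ with the coordinates in $\mathbf F$ set to 0. Define the interaction
$$I_{\mathbf E}[q](x_{\mathbf K})=\sum_{\mathbf F\subseteq\mathbf E}(-1)^{|\mathbf F|}\log q(x^{\mathbf F}).$$
For $\mathbf E=\{T,Y\}$, it vanishes identically exactly when $q$ factorizes as in the statement $T\perp Y\mid\mathbf K\setminus\mathbf E$.

**Definition 2 (Removable Query).** A query is *removable* if $I_{\mathbf E}[q_\mu]\equiv0$ for some reweighting $\mu$. Its *gap* is
$$\gamma=\inf_\mu\ \sup_{x_{\mathbf K}:\ x_{\mathbf K\cap\mathbf W}=\mathbf 1}\big|I_{\mathbf E}[q_\mu](x_{\mathbf K})\big|.$$

A removable query has gap 0. The graphical counterpart is as follows, with blocks taken relative to $\mathbf H$.

**Definition 3 (Locked Query).** A set $\mathbf U\subseteq\mathbf V$ is *admissible* for $(\mathbf K,\mathbf W)$ if

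1. every vertex of $\mathbf U\setminus(\mathbf K\cup\mathbf S)$ has a child in $\mathbf U$, and
2. the scope of every block of $\mathbf U$ contains a protected variable.

The query is *locked* if $\mathbf E$ lies in the scope of a block of some admissible set.

A union of admissible sets is admissible, because blocks only merge. So there is a largest admissible set, which we call the *core*, and it suffices to inspect its blocks.

To find the core, start from $\mathbf V$ and repeatedly delete a vertex that violates condition 1 or a block that violates condition 2. No such step deletes a member of an admissible set. The procedure takes at most $|\mathbf V|$ rounds, each in linear time.

**Theorem 1 (Soundness and Completeness).** *Let $\mathcal D$ have any number of latent and selection variables.*

*(a) A query that is not locked is removable for every $\theta\in\Theta(\mathcal D)$.*

*(b) The parameters for which every locked query has a positive gap form an open dense subset of $\Theta(\mathcal D)$.*

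We call the parameters in (b) *reweighting-faithful*. For them, a query is removable exactly when it is not locked. With $\mathbf W=\emptyset$ and $|\mathbf E|=2$, this is the usual correspondence between CI and d-separation.

**Remark 2.** Reweighting-faithfulness is stronger than ordinary faithfulness. It requires conditional laws to vary in shape and not only in location. For example, its analogue fails when $T$ given $(y,v)$ is $N(y+v,1)$, because a shift in $v$ offsets any change in $y$. Typicality here is topological, and gaps can be small. We make no claim for discrete variables or hard truncation.

### 4.2 Local Structure under Arbitrary Selection

Write $T\sim Y\mid\mathbf C$ if the query $(\{T,Y\},\ \{T,Y\}\cup\mathbf C,\ \mathbf O\setminus\{T\})$ is not removable. We omit $\mathbf C$ when it is empty. The relation need not be symmetric, since only $T$ is protected.

This query has a simple geometric meaning. For each $y$, consider all mixtures of the conditional densities of $T$ given $Y=y$ and the remaining variables. Then $T\not\sim Y$ exactly when these convex sets have a common point.

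**Theorem 2 (One Conditional Density Suffices).** *Let $\theta$ be reweighting-faithful and let $T\in\mathbf O$.*

*(a) All relations $T\sim Y\mid\mathbf C$ are determined by $p_{\mathrm{obs}}(x_T\mid x_{\mathrm{MB}(T)})$. If $T\notin\mathbf W_{\mathbf S}$, they are the same as in the population.*

*(b) If $Y$ is a direct cause or direct effect of $T$, or is confounded with $T$, then $T\sim Y$. Conversely, if $T\notin\mathbf W_{\mathbf S}$ and $T\sim Y$, then $Y$ is adjacent to $T$ in the population MAG.*

*(c) If $T\not\sim Y\mid\mathbf C$ and $T\sim Y\mid\mathbf C\cup\{X\}$, then $X$ is not a direct cause of $T$.*

So for a target outside $\mathbf W_{\mathbf S}$, one query per blanket member discards every adjacency created by selection. No search over conditioning sets is needed.

**Example 2.** Take $Y$ as the target in the fragment of Example 1. For $\mathbf K=\{Y,D\}$, the blocks $\{S\}$, $\{D\}$ and $\{J\}$ are deleted. Then $T$ is childless and is deleted too. The core is $\{L,Y\}$, whose scope omits $D$, so $Y\not\sim D$.

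If $T$ is added to $\mathbf K$, the block $\{L,T,Y\}$ survives, so $Y\sim D\mid T$. By Theorem 2, neither $D$ nor $T$ is a direct cause of $Y$.

The next theorem gives positive causal conclusions.

**Theorem 3 (Certifying a Cause).** *Let $\theta$ be reweighting-faithful, and let $A,B,X,T$ be distinct observed variables. Let $\mathbf K$ contain $A$ and $B$ but neither $X$ nor $T$. Let $\mathbf W$ contain $T$ but neither $A$ nor $X$. Suppose that*

- *(C1) $(\{A,B\},\mathbf K,\mathbf W)$ is removable, while $(\{A,B\},\mathbf K\cup\{X\},\mathbf W)$ and $(\{A,X\},\mathbf K\cup\{X\},\mathbf W)$ are not;*
- *(C2) $(\{A,T\},\mathbf K\cup\{X,T\},\mathbf W)$ is removable;*
- *(C3) $X\sim T$.*

*Then $X$ and $T$ are not confounded, and the following hold.*

*(a) If $(\{X,T,Y\},\{X,T,Y\},\mathbf O\setminus\{X\})$ is removable for every $Y\ne T$ with $X\sim Y$, then $X$ is a direct cause of $T$.*

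*(b) If $\mathbf W\cap\mathrm{MB}(X)\subseteq\mathbf K\cup\{T\}$, then $X$ is an ancestor of $T$.*

Conditions (C1)–(C3) and the premises of (a) and (b) are properties of $p_{\mathrm{obs}}$. Nothing is assumed about the number or position of the latent and selection variables. The next result shows that the conditions detect Y-structures of the population.

**Proposition 1 (Y-Structures Survive Selection).** *Let $\theta$ be reweighting-faithful. Suppose that $A$ and $B$ are each a direct cause of $X$ or confounded with $X$, and that $X$ is a direct cause of $T$. Suppose that, for some $\mathbf Z\subseteq\mathbf O\setminus\{A,B,X,T\}$, the population graph has the d-separations*
$$A\perp B\mid\mathbf Z,\qquad A\perp T\mid\mathbf Z\cup\{B,X\}.$$
*If $A,X\notin\mathbf W_{\mathbf S}$, then:*

*(a) Theorem 3(a) applies with $\mathbf K=\{A,B\}$ and $\mathbf W=\mathbf O\setminus\{A,X\}$, provided $X$ and $T$ have no common neighbor in the population MAG;*

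*(b) Theorem 3(b) applies with $\mathbf K=\{A,B\}\cup\mathbf Z$ and $\mathbf W=\mathbf W_{\mathbf S}\cup\{T\}$, provided $\mathbf W_{\mathbf S}\cap\mathrm{MB}(X)\subseteq\mathbf K\cup\{T\}$.*

In part (a), selection may depend jointly on every observed variable except $A$ and $X$. In particular, it may depend on $T$. Then $X$ is an ancestor of $\mathbf S$, and by Remark 1 no CI method can reach the same conclusion.

### 4.3 Recovering the PAG of the Population

Call selection *multiplicative* if every selection variable has a single parent and that parent is observed. The sampling probability is then $\prod_{V\in\mathbf O}w_V(x_V)$. This includes outcome-dependent sampling, independent soft inclusion criteria, and cell fitness that is multiplicative across genes. If every variable is selected on, the PAG of the sample has no arrowheads at all.

For $T,Y\in\mathbf O$ and $\mathbf Z\subseteq\mathbf O\setminus\{T,Y\}$, let $\mathbf R$ be the set of remaining observed variables. Define
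$$q_f(t,y,z)=\int p_{\mathrm{obs}}(t,y,z,x_{\mathbf R})\prod_{V\in\mathbf R}f_V(x_V)\,dx_{\mathbf R},$$
$$\eta_m(T,Y\mid\mathbf Z)=\inf_f\big\|I_{\{T,Y\}}[q_f]\big\|_\infty,$$
where the infimum is over measurable functions $f_V:[0,1]\to[1,m]$.

**Theorem 4 (The Population PAG Is Identifiable).** *Let $\mathcal D$ have arbitrary latent variables.*

*(a) Suppose selection is multiplicative. For a dense $G_\delta$ set of parameters, and for all $T,Y,\mathbf Z$,*
$$T\text{ and }Y\text{ are d-separated by }\mathbf Z\text{ in the population graph}\iff\eta_m(T,Y\mid\mathbf Z)=0\text{ for some }m.$$
*Hence $p_{\mathrm{obs}}$ determines the population PAG. Among the parameters with $w_V>1/m$ for all $V$, the equivalence holds with that fixed $m$ on an open dense set.*

*(b) Let selection be arbitrary and let $\theta$ be reweighting-faithful. Suppose we know a set $\mathbf W\supseteq\mathbf W_{\mathbf S}$ that contains no ancestor of $\mathbf N=\mathbf O\setminus\mathbf W$. For $\{T,Y\}\cup\mathbf Z\subseteq\mathbf N$, the query $(\{T,Y\},\{T,Y\}\cup\mathbf Z,\mathbf W)$ is removable exactly when $\mathbf Z$ d-separates $T$ and $Y$ in the population graph. Hence $p_{\mathrm{obs}}$ determines the population PAG over $\mathbf N$.*

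In either setting, a CI-based algorithm can be run with these tests in place of CI tests. It then returns what it would return on faithful unselected data, and its edge marks have their selection-free meaning. This applies to local and global algorithms alike.

**Remark 3.** Part (a) does not extend to selection variables with two parents. The graphs $X\to Y$ and $X\to S\leftarrow Y$ generate the same sample densities and have different population PAGs.

### 4.4 Algorithm, Complexity and Consistency

The rules of Section 4.2 give a local procedure for arbitrary selection.

**Algorithm 1.** Input: a target $T$.

1. Find $\mathrm{MB}(T)$ and set $\mathbf N_T=\{Y\in\mathrm{MB}(T):T\sim Y\}$.
2. For $X\in\mathbf N_T$, exclude $X$ as a direct cause if $T\sim Y\mid X$ for some $Y\in\mathrm{MB}(T)\setminus\mathbf N_T$.
3. For $X\in\mathbf N_T$ and $A,B\in\mathrm{MB}(X)\setminus\{T\}$, check the conditions of Theorem 3(a) with $\mathbf K=\{A,B\}$ and $\mathbf W=\mathbf O\setminus\{A,X\}$. If they hold, report $X$ as a direct cause.
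4. Repeat step 3 with $X$ and $T$ exchanged, to report direct effects.

The algorithm is sound by Theorems 2 and 3. It finds every edge at $T$ covered by Proposition 1(a). We do not claim that it finds every identifiable edge.

Let $b$ be the size of the largest blanket encountered. After the blankets are found, the algorithm makes $O(b^3)$ queries, and each involves at most two blankets. A query is an optimization over weights, so it costs more than a CI test.

**Proposition 2 (Consistency).** *Given $n$ independent draws from $p_{\mathrm{obs}}$, compute $\gamma$ and $\eta_m$ from the histogram with $\lceil n^{1/(2|\mathbf O|)}\rceil$ bins per axis. Declare a gap to be zero if its estimate is below $1/\log n$. For fixed $m$, almost surely all these decisions are correct for all large $n$.*

So Algorithm 1 and the PAG in Theorem 4(b) can be estimated consistently. The same holds for Theorem 4(a) when a lower bound on the selection probabilities is known.

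## 5 Conclusion and Future Work

Selection destroys the conditional independences upstream of it, but in typical continuous models it leaves evidence of them. We characterized the constraints that unknown reweightings reveal, under arbitrary latent variables and selection. These constraints certify direct causes that no CI method can certify. Under multiplicative selection, reweighting recovers the whole population PAG.

Two problems remain open. The first is a complete set of orientation rules for arbitrary selection: Theorem 1 is complete for queries, but Theorem 3 gives only sufficient conditions. The second is statistical. Our tests are consistent but not uniformly so, they inherit the cost of density estimation, and we have not evaluated them on data.

## References

- Armen, A. P. and Evans, R. J. (2018). Towards characterising Bayesian network models under selection. arXiv:1811.05530.
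- Boeken, P., Forré, P. and Mooij, J. M. (2024). Are Bayesian networks typically faithful? arXiv:2410.16004.
- Borboudakis, G. and Tsamardinos, I. (2015). Bayesian network learning with discrete case-control data. *UAI*.
- Carey, R., Ansanelli, M. M., Wolfe, E. and Evans, R. J. (2025). Distinguishability of causal structures under latent confounding and selection. arXiv:2509.20433.
- Claassen, T. and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. *UAI*.
- Evans, R. J. (2021). Dependency in DAG models with hidden variables. *UAI*. arXiv:2106.07523.
- Evans, R. J. and Didelez, V. (2015). Recovering from selection bias using marginal structure in discrete models. *UAI Workshop on Advances in Causal Inference*.
- Geiger, D. and Pearl, J. (1990). On the logic of causal models. *Uncertainty in Artificial Intelligence 4*.
- Guan, Z., Wu, F. and Kuang, K. (2026). Decoupled causal discovery. arXiv:2609.23535.
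- Lauritzen, S. L. (1999). Generating mixed hierarchical interaction models by selection. Technical report, Aalborg University.
- Li, Z., Zhang, H., Wang, R., Cai, R., Zhang, K. and Xie, F. (2026a). Local causal structure learning in the presence of latent variables and selection bias. arXiv:2607.19866.
- Li, Z., Xie, F., Zhang, H., Chen, M., Guo, X., Zhang, H. and Zhou, S. (2026b). Local constraint-based causal discovery in the presence of cycles and latent variables. arXiv:2612.36205.
- Mani, S., Spirtes, P. and Cooper, G. F. (2006). A theoretical study of Y structures for causal discovery. *UAI*.
- Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Richardson, T. S., Evans, R. J., Robins, J. M. and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics* 51.
- Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30.
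- Spirtes, P., Meek, C. and Richardson, T. (1995). Causal inference in the presence of latent variables and selection bias. *UAI*.
- Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. *UAI*.
- Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.
- Versteeg, P., Zhang, C. and Mooij, J. M. (2022). Local constraint-based causal discovery under selection bias. *CLeaR*.
- Wang, C., Zhou, Y., Zhao, Q. and Geng, Z. (2014). Discovering and orienting the edges connected to a target variable in a DAG via a sequential local learning approach. *Computational Statistics & Data Analysis* 77.
- Xie, F., Li, Z., Wu, P., Zeng, Y., Liu, C. and Geng, Z. (2024). Local causal structure learning in the presence of latent variables. *ICML*.
- Yin, J., Zhou, Y., Wang, C., He, P., Zheng, C. and Geng, Z. (2008). Partial orientation and local structural learning of causal networks for prediction. *Causation and Prediction Challenge*.
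- Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.
- Zhang, K., Zhang, J., Huang, B., Schölkopf, B. and Glymour, C. (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. *UAI*.

## Appendix A. Proofs

Both density arguments start from polynomial parameters. These are dense in $\Theta(\mathcal D)$. Indeed, approximate each $k_V$ in $C^r$ by a polynomial $\tilde k_V$, and for $V\notin\mathbf S$ restore normalization by adding $1-\int\tilde k_V\,dx_V$.

Given a polynomial parameter, let $d$ bound the degree of $\prod_Vk_V$ in each variable. Call a smooth function on $[0,1]$ *balanced* if it is orthogonal to all polynomials of degree at most $d$.

We perturb kernels to $k_V(1+\varepsilon g_V)$. For $V\notin\mathbf S$, the function $g_V$ will be a sum of terms, each a balanced function of $x_V$ times a smooth function of $x_{\mathrm{Pa}(V)}$. This preserves normalization. For $V\in\mathbf S$, any smooth function of $x_{\mathrm{Pa}(V)}$ is allowed. For small $\varepsilon>0$ the result is a valid parameter, and it tends to the original one as $\varepsilon\to0$.

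### A.1 Proof of Theorem 1

**Lemma 1.** *For each $n\ge2$ there are smooth functions $f_1,\dots,f_n$ on $[0,1]$ with the following property. For every polynomial $\phi$ of degree at most $d$ and every nonempty $J\subseteq\{1,\dots,n\}$,*
$$\int\phi\prod_{j\in J}f_j=\begin{cases}\int\phi,&|J|=n,\\0,&|J|<n.\end{cases}$$

*Proof.* For each nonempty $J$, take a nonzero bump function $\beta_J\ge0$, with disjoint supports. All $f_j$ vanish outside these supports. On the support of $\beta_J$, set $f_j=0$ for $j\notin J$. Set $f_j=\beta_J$ for all $j\in J$ but one, and $f_j=\beta_J\psi_J$ for that one, where $\psi_J$ is a polynomial of degree at most $d$.

The product over $J$ vanishes outside the supports of the $\beta_{J'}$ with $J'\supseteq J$. Choose the $\psi_J$ in order of decreasing $|J|$. The form $(\phi,\psi)\mapsto\int\phi\psi\beta_J^{|J|}$ is positive definite, so $\psi_J$ can be chosen to give the required moments. ∎

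**Proof of Theorem 1(a).** Follow the deletions that compute the core. The current set $\mathbf U$ always contains the hidden parents of its members. This is because a hidden vertex is deleted only when it is childless, or together with all its remaining children. So (1) applies throughout.

Initially $Q_{\mathbf V}\propto p_{\mathrm{obs}}(x_{\mathbf K},x_{\mathbf R})$. The deletions act on $Q_{\mathbf U}$ as follows.

- Deleting a childless hidden vertex leaves it unchanged.
- Deleting a childless $V\in\mathbf R$ integrates it over $x_V$.
- Deleting a block $\Delta$ divides it by $Q_\Delta$, which is a positive function of $x_{\mathbf W}$ alone.

At the end, set $x_{\mathbf R}=0$. For each value $y$ of $x_{\mathbf K\cap\mathbf W}$, the composite of these operations is a nonzero positive linear functional on $C([0,1]^{\mathbf R})$. It does not depend on the protected variables, so it is a measure $\mu_y$.

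The resulting $q_\mu$ is proportional to the product of the $Q_\Delta(x_{\mathbf K},0)$ over the blocks of the core. If the query is not locked, each factor omits a variable of $\mathbf E$. Hence $I_{\mathbf E}[q_\mu]\equiv0$. ∎

**Proof of Theorem 1(b).** There are finitely many queries, so it suffices to treat one locked query.

*Step 1: compactness and openness.* The gap involves only the measures $\mu_y$ with $y\in\{0,1\}^{\mathbf K\cap\mathbf W}$. Since $\mathbf E\not\subseteq\mathbf W$, rescaling them does not change $I_{\mathbf E}$. We therefore take them to be probability measures.

Cover $[0,1]^{\mathbf R}$ by the $2^{|\mathbf R|}$ boxes whose sides are $[0,\frac12]$ or $[\frac12,1]$. For such a box $\Omega$, let $\gamma_\Omega$ be the gap with the infimum restricted to $\mu_{\mathbf 1}(\Omega)\ge2^{-|\mathbf R|}$. Then $\gamma=\min_\Omega\gamma_\Omega$.

Each restricted family of measures is weakly compact, and $\mu\mapsto q_\mu$ is continuous in the uniform norm. So each infimum is attained. Moreover, a uniform change of $\delta$ in $\log p_{\mathrm{obs}}$ changes $\gamma_\Omega$ by at most $2^{|\mathbf E|}\delta$. Thus $\{\gamma_\Omega>0\}$ is open. It remains to show that it is dense, for a fixed box $\Omega$.

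*Step 2: the perturbation.* Start from a polynomial parameter. Let $\mathbf U$ be the core, and let $\Delta_0$ be a block with $\mathbf E\subseteq\mathrm{sc}(\Delta_0)$. For each block $\Delta$, pick a protected variable $T_\Delta\in\mathrm{sc}(\Delta)$. Choose the following balanced functions.

- For $V\in\mathbf R\cap\mathbf U$, a function $h_V$ that equals 1 on the $V$-side of $\Omega$. Its moments can be corrected on the other half of $[0,1]$, as in Lemma 1.
- A polynomial $h$ with $h(0)=0$ and $h(1)=1$.
- For each block, a function $s_\Delta(x)=e^{\lambda_\Delta x}+(\text{a polynomial})$ with $s_\Delta(0)=0$. The numbers $\lambda_\Delta$ are linearly independent over $\mathbb Q$.

The required polynomials exist because the first $d+1$ moments and the values at 0 and 1 are linearly independent functionals on polynomials.

For $V\in\mathbf U$, let $g_V$ be the product of the factors that $V$ receives under these rules.

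1. For each hidden $H\in\mathbf U$, give the functions of Lemma 1, evaluated at $x_H$, to $H$ and to its children in $\mathbf U$, one each.
2. For each $V\in\mathbf R\cap\mathbf U$, give $h_V(x_V)$ to $V$ and to one child of $V$ in $\mathbf U$.
3. For each block $\Delta$, give $s_\Delta(x_{T_\Delta})$ to $T_\Delta$ if $T_\Delta\in\Delta$. Otherwise give it to a child of $T_\Delta$ in $\Delta$.
4. Give $h(x_V)$ to each $V\in\mathbf K\cap\mathbf U$ that is not the chosen protected variable of its own block.
5. For each $V\in\mathbf E\setminus\Delta_0$, give the factor $x_V$ to a child of $V$ in $\Delta_0$.

The children in rules 1 and 2 exist by admissibility. Each $V\in\mathbf U\setminus\mathbf S$ receives exactly one factor in its own variable, and that factor is balanced. So the perturbation is valid.

*Step 3: the perturbed density.* Let $\chi_\Delta$ be the product of the factors given to members of $\Delta$ by rules 2–5. Expand $\prod_{V\in\mathbf U}(1+\varepsilon g_V)$ over subsets $\mathbf J\subseteq\mathbf U$, and integrate out the hidden variables.

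By Lemma 1, the term for $\mathbf J$ vanishes unless, for each hidden $H\in\mathbf U$, the set $\mathbf J$ contains all or none of $H$ and its children in $\mathbf U$. This says that $\mathbf J$ is a union of blocks. In that case the factors from rule 1 act as the constant 1. Therefore
$$Q^\varepsilon_{\mathbf V}=Q_{\mathbf V}\prod_\Delta\big(1+\varepsilon^{|\Delta|}\chi_\Delta\big),\tag{3}$$
where $Q_{\mathbf V}$ is a polynomial in $(x_{\mathbf K},x_{\mathbf R})$ that is positive on the cube.

*Step 4: no reweighting succeeds.* Fix $\mu$ with $\mu_{\mathbf 1}(\Omega)>0$. Set $x_{\mathbf K\cap\mathbf W}=\mathbf 1$, let $t$ denote the protected coordinates, and put $G_{\mathbf F}(t)=q_\mu(x^{\mathbf F})$. By (3), each $G_{\mathbf F}$ is a polynomial in the functions $s_\Delta(t_{T_\Delta})$, with coefficients in $\mathbb R[t]$.

These functions are algebraically independent over $\mathbb R[t]$. Indeed, distinct monomials in the $e^{\lambda_\Delta t_{T_\Delta}}$ are distinct exponentials, and distinct exponentials are linearly independent over polynomials. So the degree in $s_{\Delta_0}$ is well defined.

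If $\mathbf F\ne\emptyset$, then $\chi_{\Delta_0}$ vanishes at $x^{\mathbf F}$ by rules 3–5. Hence $G_{\mathbf F}$ has degree 0 in $s_{\Delta_0}$.

In $G_\emptyset$, the coefficient of $\prod_\Delta s_\Delta$ is a nonzero polynomial in $t$ times
$$\int Q_{\mathbf V}(x_{\mathbf K},x_{\mathbf R})\prod_{V\in\mathbf R\cap\mathbf U}h_V(x_V)^2\,\mu_{\mathbf 1}(dx_{\mathbf R}).$$
This integral is positive, so $G_\emptyset$ has degree 1 in $s_{\Delta_0}$.

All $G_{\mathbf F}$ are nonzero. Comparing degrees shows that $\prod_{|\mathbf F|\text{ even}}G_{\mathbf F}\ne\prod_{|\mathbf F|\text{ odd}}G_{\mathbf F}$. So the interaction is nonzero at some $t$. Since the infimum is attained, $\gamma_\Omega>0$ for all small $\varepsilon>0$. ∎

### A.2 Proof of Theorem 2

**Lemma 2.** *(a) Suppose $\mathbf K\subseteq\mathbf K'\subseteq\mathbf K\cup\mathbf W$ and $\mathbf W'\subseteq\mathbf W$. Then a set admissible for $(\mathbf K,\mathbf W)$ is admissible for $(\mathbf K',\mathbf W')$, and its blocks can only merge.*

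*(b) Suppose $\mathbf W\supseteq\mathbf W_{\mathbf S}$ and $T\notin\mathbf W$, and that $\mathbf Z$ d-separates $T$ and $Y$ in the population graph. Then $(\{T,Y\},\{T,Y\}\cup\mathbf Z,\mathbf W)$ is removable and is not locked.*

*Proof.* In (a), the set $\mathbf K$, the hidden set and the protected set all grow. In (b), weighting by $1/w$ in (2) restores the population, in which the independence holds. This is true for every $\theta$, so the query is not locked by Theorem 1(b). ∎

**Proof of Theorem 2.** (a) A positive continuous function of $x_{\mathbf O\setminus\{T\}}$ can be absorbed into $\mu$. So $p_{\mathrm{obs}}$ may be replaced by the conditional density of $T$ given all other observed variables. By (1), this density involves only $T$ and $\mathrm{MB}(T)$. By (2), it equals the population's when $T\notin\mathbf W_{\mathbf S}$.

(b) For a direct cause or effect, take the connecting directed path without its first vertex. For a confounded pair, take the union of the two directed paths. In each case we obtain an admissible set with a single block, whose scope contains $T$ and $Y$.

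Conversely, if $T$ and $Y$ are nonadjacent in the population MAG, some observed set $\mathbf Z$ d-separates them. Apply Lemma 2(b) with $\mathbf W=\mathbf O\setminus\{T\}$. By Lemma 2(a), the query stays unlocked when $\mathbf Z$ is dropped from $\mathbf K$.

(c) Let $\mathbf U$ be the core of the query that includes $X$. It cannot be admissible for the query without $X$, since that query is not locked. The two queries have the same hidden and protected sets. So $X$ is a childless member of $\mathbf U$.

If $X$ were a direct cause of $T$, the connecting path without $X$ would be admissible, and hence contained in $\mathbf U$. Then $X$ would have a child in $\mathbf U$, a contradiction. ∎

### A.3 Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** Let $\mathbf U_1$ be the core for $(\mathbf K\cup\{X\},\mathbf W)$. It contains $X$, since $\{X\}$ is admissible. By (C1), it has a block $\Delta_1$ with $A,X\in\mathrm{sc}(\Delta_1)$, and a block whose scope contains $A$ and $B$.

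*Claim 1: $X$ has no child in $\mathbf U_1$. Consequently, $X\in\Delta_1$.*

Suppose $X$ has such a child. Pass to $(\mathbf K,\mathbf W)$, where $X$ is hidden. Condition 1 of Definition 3 still holds for $\mathbf U_1$. The blocks with $X$ in their scope merge into one, whose scope contains the protected variable $A$. Every other block keeps its protected variable. So $\mathbf U_1$ is admissible and $(\{A,B\},\mathbf K,\mathbf W)$ is locked, contrary to (C1).

*Claim 2: no directed path from $X$ to $\mathbf K\cup\mathbf S$ has all its interior vertices outside $\mathbf K\cup\mathbf W$.*

Such a path without $X$ would be admissible for $(\mathbf K\cup\{X\},\mathbf W)$. It would then lie in $\mathbf U_1$, contrary to Claim 1.

Now let $\mathbf U_2$ be the core for $(\{X,T\},\mathbf O\setminus\{X\})$. Let $\Delta_2$ be any block of $\mathbf U_2$ with $X,T\in\mathrm{sc}(\Delta_2)$. One exists by (C3).

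*Claim 3: $X\notin\Delta_2$.*

By Lemma 2(a), the set $\mathbf U_1\cup\mathbf U_2$ is admissible for $(\mathbf K\cup\{X,T\},\mathbf W)$. If $X\in\Delta_2$, then $\Delta_1$ and $\Delta_2$ lie in one of its blocks. The scope of that block contains $A$ and $T$, contrary to (C2).

If $X$ and $T$ were confounded, they would lie in one block of $\mathbf U_2$. Claim 3 excludes this.

By Claim 3, $X$ has a child in $\Delta_2$. Start there and follow children inside $\mathbf U_2$ until $T$ or $\mathbf S$ is reached. Admissibility and acyclicity make this possible. Call the resulting directed path from $X$ the path $\pi$.

(a) Let $Y$ be the first non-latent vertex after $X$ on $\pi$. Then $Y\in\Delta_2$, and $Y\notin\mathbf S$ by Claim 2. So $X$ is a direct cause of $Y$, and $X\sim Y$ by Theorem 2(b). If $Y\ne T$, then $\Delta_2$ locks the query on $\{X,T,Y\}$, contrary to the premise. Hence $Y=T$.

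(b) Every block of $\mathbf U_2$ has $X$ in its scope. So all observed vertices after $X$ on $\pi$ lie in $\mathrm{MB}(X)$. Suppose $\pi$ ends in $\mathbf S$, and cut it at its first vertex in $\mathbf K\cup\mathbf S$. The interior vertices of this segment avoid $\mathbf K\cup\{T\}$, so by the premise they also avoid $\mathbf W$. This contradicts Claim 2. Hence $\pi$ ends at $T$. ∎

**Proof of Proposition 1.** Both choices of $\mathbf W$ contain $\mathbf W_{\mathbf S}$ and omit $A$. For the choice in (b), the removable queries in (C1) and (C2) follow from Lemma 2(b). For the choice in (a), use Lemma 2(b) and then drop $\mathbf Z$ by Lemma 2(a).

Next take the directed paths that witness the relations of $A$ and $B$ to $X$, omitting $A$ or $B$ when it is the start of such a path. Their union is an admissible set with a single block, whose scope contains $A$, $B$ and $X$. This gives the rest of (C1). Condition (C3) follows from Theorem 2(b). Part (b) is now immediate.

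For (a), suppose $Y\neq T$ satisfies $X\sim Y$ and the query on $\{X,T,Y\}$ is locked. By Theorem 2(b), $Y$ is adjacent to $X$ in the population MAG.

Since $X\notin\mathbf W_{\mathbf S}$, the core of this query contains no selection variable. Its members are therefore ancestors of $\{X,T,Y\}$, and hence of $\{T,Y\}$. A block with $T$ and $Y$ in its scope gives a path between them on which every observed interior vertex is a collider. All vertices of this path are ancestors of $T$ or $Y$, so it is an inducing path. Thus $Y$ is also adjacent to $T$, contrary to the premise. ∎

### A.4 Proof of Theorem 4

The following lemma goes back to Geiger and Pearl (1990).

**Lemma 3.** *Suppose $T$ and $Y$ are d-connected given $\mathbf Z$. Then there are a d-connecting path $\pi$ and, for each collider $C$ on $\pi$, a directed path $\rho_C$ from $C$ to some $Z_C\in\mathbf Z$, with the following properties. The $\rho_C$ are pairwise disjoint, and $\rho_C$ meets $\pi$ only in $C$ and meets $\mathbf Z$ only in $Z_C$.*

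*Proof.* Choose $\pi$ with the fewest colliders. Subject to this, minimize the sum of their directed distances to $\mathbf Z$. Let each $\rho_C$ be a shortest directed path to $\mathbf Z$.

Suppose $\rho_C$ returns to $\pi$, first at $U$. Replace the segment of $\pi$ between $C$ and $U$ by that of $\rho_C$. The new path is d-connecting. It loses the collider $C$ and can gain only $U$, which is closer to $\mathbf Z$. This contradicts the choice of $\pi$.

Suppose instead that $\rho_C$ first meets $\rho_{C'}$ at $U$. Replacing the segment between $C$ and $C'$ by $C\to\dots\to U\leftarrow\dots\leftarrow C'$ gives a d-connecting path with fewer colliders. This is again a contradiction. ∎

Let $\mathcal T$ be the tree formed by $\pi$ and the $\rho_C$. No edge of $\mathcal T$ has its tail in $\mathbf Z$.

**Proof of Theorem 4(b).** Separation implies removability by Lemma 2(b). Now suppose $T$ and $Y$ are d-connected, and put $\mathbf K=\{T,Y\}\cup\mathbf Z$. All vertices of $\mathcal T$ are ancestors of $\mathbf K$, so none is in $\mathbf W$.

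Delete from $\mathcal T$ each of $T$ and $Y$ that has no parent in $\mathcal T$. Every remaining edge has a hidden tail, and every remaining vertex outside $\mathbf K$ has a remaining child. We obtain an admissible set with one block, whose scope contains $T$ and $Y$. So the query is locked, and hence not removable. ∎

**Proof of Theorem 4(a).** If $T$ and $Y$ are d-separated, take $f_V=1/w_V$. The remaining factors $w_V$ each involve a single variable and do not affect the interaction. So $\eta_m=0$ whenever all $w_V\ge1/m$.

Suppose they are d-connected. We show that $\{\eta_m>0\}$ is open and dense for each $m$. Intersecting over all triples and all integers $m$ then proves the theorem.

*Step 1: compactness and openness.* The measurable functions $[0,1]\to[1,m]$ form a weak-* compact set. The map $f\mapsto q_f$ is continuous from the product of these sets to the uniform norm, as one sees by approximating $p_{\mathrm{obs}}$ by polynomials. So the infimum defining $\eta_m$ is attained. A uniform change of $\delta$ in $\log p_{\mathrm{obs}}$ changes $\eta_m$ by at most $4\delta$, which gives openness.

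For density, we perturb a polynomial parameter so that no bounded positive $f$ gives $T\perp Y\mid\mathbf Z$. The factors $w_V$ can be absorbed into $f$ or do not affect the interaction. We may therefore ignore selection.

*Step 2: the perturbation.* Let $P$ be the polynomial joint density of $\mathbf O\cup\mathbf L$. Put
$$c=2^{|\mathbf V|}(d+1)^{|\mathbf V|},\qquad N=2c+2.$$

Let $h_1,\dots,h_N$ be nonzero balanced functions with disjoint supports, for example $(d+1)$-st derivatives of bump functions. Let $\ell_i$ be the Legendre polynomial on $[0,1]$ of degree $(d+1)i$, which is also balanced. Put $h_i^V=\ell_i$ for $V\in\mathbf Z$, and $h_i^V=h_i$ otherwise.

Perturb each vertex $V$ that has a parent in $\mathcal T$ by
$$g_V=\sum_{i=1}^N h_i^V(x_V)\prod_{U\to V\text{ in }\mathcal T}h_i(x_U).$$

Fix a small $\varepsilon>0$ and any bounded positive weights $f$. Define the $N\times N$ matrix
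$$M_{ij}(z)=\iint q_f(t,y,z)\,h_i(t)\,h_j(y)\,dt\,dy.$$
Independence would force $\operatorname{rank}M(z)\le1$ for every $z$. We find a $z$ at which the rank is at least 2.

Expand $\prod_V(1+\varepsilon g_V)$ over subsets of the factors, and expand $P$ into monomials. This writes $M(z)$ as a sum of at most $c$ *terms*.

*Step 3: terms that break $\pi$.* Suppose a term omits $g_V$ for some perturbed $V$ on $\pi$. Deleting the edges of $\mathcal T$ into $V$ separates $T$ from $Y$. Each remaining $g$-factor involves only one component. The monomial and the weights are products of functions of single variables. So the integral factorizes, and the term has rank at most 1. Together, these terms have rank at most $c$.

*Step 4: terms that keep $\pi$.* In the other terms, the disjoint supports force a common index along $\pi$. Their sum is therefore a diagonal matrix, whose entries $D_i(z)$ are polynomials in $z$. We claim that $D_i\not\equiv0$ for at least $N-c$ indices $i$.

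The terms that contain every $g_V$ contribute to $D_i$ a positive multiple of
$$r_i(z)\prod_C\ell_i(z_{Z_C}),\qquad r_i(z)=\int P\prod_Vf_V\prod_{V\in\mathcal T\setminus\mathbf Z}h_i(x_V)^2,\tag{4}$$
where the integral is over all variables outside $\mathbf Z$. The polynomial $r_i$ is positive on the cube and has degree at most $d$ in each coordinate. So, as a polynomial in $z_{Z_C}$, expression (4) lies in the space
$$E_i=\{\phi\,\ell_i:\deg\phi\le d\}.$$

Each other term omits $g_V$ for some $V\ne C$ on some $\rho_C$. Assign the term to one such $C$. The variables of $\rho_C$ from $V$ onward then separate from the rest of the integral. They contribute a polynomial factor in $z_{Z_C}$ that does not depend on $i$, and the rest of the term does not involve $z_{Z_C}$. Let $F_C$ be the span of these factors over the terms assigned to $C$. Then $\sum_C\dim F_C\le c$.

Nonzero members of $E_i$ have degrees in $[(d+1)i,\,(d+1)i+d]$, and these intervals are disjoint. Nonzero members of $F_C$ have at most $\dim F_C$ different degrees. So for all but at most $c$ indices $i$, we have $E_i\cap F_C=\{0\}$ for every $C$.

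Fix such an $i$. For each $C$, choose a linear map on polynomials in $z_{Z_C}$ that fixes $E_i$ and annihilates $F_C$. Applying all these maps to $D_i$ leaves a positive multiple of (4), which is nonzero. This proves the claim.

*Step 5: conclusion.* Choose $z$ in the cube at which all the nonzero polynomials $D_i$ take nonzero values. Then
$$\operatorname{rank}M(z)\ge(N-c)-c=2.$$
So no choice of $f$ gives independence. Since the infimum is attained, $\eta_m>0$ for all small $\varepsilon>0$. ∎

### A.5 Proof of Proposition 2

The density $p_{\mathrm{obs}}$ is Lipschitz and bounded away from zero. So each of the $O(n^{1/2})$ cells has probability at least a constant times $n^{-1/2}$.

By the Chernoff bound, the relative error of a cell frequency exceeds $n^{-1/8}$ with probability at most $2\exp(-c'n^{1/4})$, for a constant $c'>0$. A union bound and the Borel–Cantelli lemma give, almost surely,
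$$\|\log\hat p-\log p_{\mathrm{obs}}\|_\infty=O\big(n^{-1/8}+n^{-1/(2|\mathbf O|)}\big)=o(1/\log n).$$

Every gap is Lipschitz in this norm. So the estimate of a zero gap is eventually below $1/\log n$, and the estimate of a positive gap is eventually above it. There are finitely many gaps, so all decisions are eventually correct. ∎
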